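\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\hs}{\mathrel{/\!\!/}}
\newcommand{\Seq}{\Rightarrow}
\let\phi\varphi

\title[The Complexity of Cut-free Provability]{The Complexity of Cut-free Provability in Modular Hypersequent Calculi for Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Parisi's relational hypersequent calculi result from a calculus for K by adding some of five external structural rules. Cut cannot always be eliminated from them. We ask how hard it is to decide whether a sequent has a cut-free proof, and answer the question for all 32 choices of rules. The problem is coNP-complete with external exchange, EXPTIME-complete with unrestricted external weakening but without exchange, and PSPACE-complete otherwise. The second case includes the calculi for K4 and S4 and the modular calculus for S5. We then allow arbitrary structural rules which rearrange, copy, or omit components. For finitely many such rules together with unrestricted external weakening, cut-free provability of hypersequents is decidable. We give one two-premise rule for which it is hyper-Ackermann-complete with this weakening rule and undecidable without it.
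\end{abstract}

\maketitle

\section{Introduction}

A cut-free proof contains only subformulas of its conclusion, and since Gentzen this fact has been a main source of decision procedures. It serves the same purpose in modal hypersequent calculi such as those of Avron (1996) and Lahav (2013). There, components can be permuted and contracted, so a proof search meets only finitely many essentially different hypersequents. If cut is also eliminable, the complexity of cut-free provability is simply that of the logic.

In a \emph{relational} hypersequent, the components describe successive worlds on a path through a Kripke model, and in general they cannot be permuted. The 2-sequents of Masini (1992) and the linear nested sequents of Lellmann (2015) are of this kind. Building on Restall (2009), Parisi (2017) used relational hypersequents to give calculi which satisfy Do\v{s}en's principle. They share the rules of a calculus RK for K, and each adds some of five external structural rules: contraction (EC), weakening at an arbitrary position (EW), removal of an empty last component (Drop), reversal (Sym), and exchange (EE).

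Burns and Zach (2021) proved directly that the calculi for K, T, and D are cut-free complete. They observed that their method breaks down for transitive logics, because EW, read upwards, discards information. Tanter (2021) then showed that the calculi R4 and RS4 for K4 and S4 are cut-free incomplete, even for sequents, and that the calculi for KB and KTB are cut-free incomplete for hypersequents.

So in some of these calculi the cut-free provable sequents form a set of their own, about which the known decision procedures for modal logics say nothing. How hard is it to decide whether a sequent belongs to this set? To our knowledge the question has not been considered. One might expect the set to be simpler than the logic, since it is generated by a weaker calculus with the subformula property.

We show that cut-free provability is EXPTIME-complete in R4, in RS4, and in the modular calculus for S5, which has the rules EC, EW, and Sym. By comparison, K4 and S4 are in PSPACE, and S5 is in coNP. The reason is that on the simplest sequents cut-free R4 computes global consequence in K. The problem remains hard when a proof with a single cut is supplied with the input. Altogether we classify cut-free provability of sequents for all 32 combinations of the five rules (Table~\ref{results}). For structural rules beyond these five, the loss of information noticed by Burns and Zach marks a boundary of decidability. With EW, every finite set of such rules gives a decidable cut-free calculus, though not always a primitive recursive one. Without EW, one additional rule can give undecidability.

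\begin{table}[ht]
\caption{Cut-free provability of sequents}\label{results}
\begin{tabular}{lcll}
\hline\hline
Rules & Calculi & Examples & Complete for\\ \hline
neither EW nor EE & 8 & RK, RT, RD, RB & PSPACE\\
EW but not EE & 8 & R4, RS4, modular S5 & EXPTIME\\
EE & 16 & RS5 & coNP\\
\hline\hline
\end{tabular}
\end{table}

Several of our tools are borrowed. Partial valuations have been used to study cut-free provability since Sch\"utte (1960), and Tanter uses three-valued models for RS4. Our EXPTIME lower bound adapts the encoding of alternating machines due to Fischer and Ladner (1979). Forward proof search along a well-quasi-order is used for substructural logics by Balasubramanian, Lang, and Ramanayake (2021). Greati and Ramanayake (2024) use lossy channel systems to classify deducibility from assumptions in the full Lambek calculus with weakening. Our encoding has no assumptions available, and has to work in one fixed calculus.

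Section~\ref{sec:calculi} presents the calculi and two ways of reasoning about unprovability. Section~\ref{sec:ew} treats the calculi with EW but not EE, and Section~\ref{sec:rest} the remaining ones. In Section~\ref{sec:fail} we turn to other structural rules.

\section{Relational Hypersequent Calculi}\label{sec:calculi}

Formulas are built from atoms by $\lnot$, $\land$, and $\Box$. We write $\phi\to\psi$ for $\lnot(\phi\land\lnot\psi)$, $\phi\lor\psi$ for $\lnot(\lnot\phi\land\lnot\psi)$, and $\Diamond\phi$ for $\lnot\Box\lnot\phi$. A formula $\Box\phi$ is a \emph{box}, and $\phi$ is its \emph{body}. The \emph{depth} of a formula is the maximal nesting of $\Box$ in it.

\begin{definition}
A \emph{sequent} $\Gamma\Seq\Delta$ is a pair of finite sets of formulas. A \emph{hypersequent} $S_1\hs\dots\hs S_m$ is a nonempty finite sequence of sequents, its \emph{components}. A \emph{counter-example} to it in a Kripke model is a branch of worlds $w_1R\dots Rw_m$ such that, for each $i$, the formulas on the left of $S_i$ are true at $w_i$ and those on the right are false at $w_i$.
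\end{definition}

Table~\ref{rules} lists the rules of RK and, below the line, the five additional rules. The contexts $G$ and $H$ may be empty, provided that premises and conclusion are not. Since sequents consist of sets, a principal formula may also occur in the premises.

\begin{table}[ht]
\caption{Rules of RK and additional structural rules}\label{rules}
\renewcommand{\arraystretch}{2.5}
\begin{tabular}{cc}
\hline\hline
Axioms: $\phi\Seq\phi$ &
$\dfrac{G}{{\Seq}\hs G}$ EWL \qquad $\dfrac{G}{G\hs{\Seq}}$ EWR\\
$\dfrac{G\hs\Gamma\Seq\Delta\hs H}{G\hs\phi,\Gamma\Seq\Delta\hs H}$ WL &
$\dfrac{G\hs\Gamma\Seq\Delta\hs H}{G\hs\Gamma\Seq\Delta,\phi\hs H}$ WR\\
$\dfrac{G\hs\Gamma\Seq\Delta,\phi\hs H}{G\hs\lnot\phi,\Gamma\Seq\Delta\hs H}$ $\lnot$L &
$\dfrac{G\hs\phi,\Gamma\Seq\Delta\hs H}{G\hs\Gamma\Seq\Delta,\lnot\phi\hs H}$ $\lnot$R\\
$\dfrac{G\hs\phi_i,\Gamma\Seq\Delta\hs H}{G\hs\phi_1\land\phi_2,\Gamma\Seq\Delta\hs H}$ $\land$L &
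$\dfrac{G\hs\Gamma\Seq\Delta,\phi\hs H\quad G\hs\Gamma\Seq\Delta,\psi\hs H}{G\hs\Gamma\Seq\Delta,\phi\land\psi\hs H}$ $\land$R\\
$\dfrac{G\hs\Gamma\Seq\Delta\hs{\Seq\phi}}{G\hs\Gamma\Seq\Delta,\Box\phi}$ $\Box$R &
$\dfrac{G\hs\Gamma\Seq\Delta\hs\phi,\Gamma'\Seq\Delta'\hs H}{G\hs\Box\phi,\Gamma\Seq\Delta\hs\Gamma'\Seq\Delta'\hs H}$ $\Box$L\\[2ex]
\hline
$\dfrac{G\hs S\hs S\hs H}{G\hs S\hs H}$ EC &
$\dfrac{G\hs H}{G\hs{\Seq}\hs H}$ EW \qquad $\dfrac{G\hs{\Seq}}{G}$ Drop\\
$\dfrac{S_1\hs\dots\hs S_m}{S_m\hs\dots\hs S_1}$ Sym &
$\dfrac{G\hs S\hs S'\hs H}{G\hs S'\hs S\hs H}$ EE\\[2ex]
\hline\hline
\end{tabular}
\end{table}

For a set $X$ of rules, $\mathrm{RK}+X$ is RK with these rules added. The calculi RT, RD, RB, and R4 add EC, Drop, Sym, and EW, respectively. RS4 adds EC and EW. RS5 is RS4 with EE, and \emph{modular S5} is RS4 with Sym. Proofs are trees, and \emph{``provable'' means provable without cut} unless we say otherwise. The cut rule is
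\[
\frac{G\hs\Gamma\Seq\Delta,\phi\hs H\qquad G\hs\phi,\Gamma'\Seq\Delta'\hs H}{G\hs\Gamma,\Gamma'\Seq\Delta,\Delta'\hs H}.
\]

We use two results from Burns and Zach (2021). The first is soundness, model by model: if the conclusion of an inference of RK has a counter-example in a model, then so does a premise. This also holds for EC in reflexive models, Drop in serial models, Sym in symmetric models, EW in transitive models, and EE in symmetric transitive models. The second is that RK, RT, and RD prove every hypersequent which has no counter-example in any model, any reflexive model, and any serial model, respectively.

Since some of our calculi are incomplete, counter-examples do not suffice to establish unprovability. We use sequences of partial valuations instead.

\begin{definition}[State]
A \emph{state} assigns a truth value to every atom and to some boxes. In a state, $\lnot\phi$ is true if $\phi$ is false, and false if $\phi$ is true. A conjunction is true if both conjuncts are true, and false if one is false. A state \emph{extends} another if it retains all of its values.

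A state \emph{refutes} $\Gamma\Seq\Delta$ if it makes all of $\Gamma$ true and all of $\Delta$ false. A sequence $s_1\dots s_m$ refutes $S_1\hs\dots\hs S_m$ if each $s_i$ refutes $S_i$.
\end{definition}

When we define a state, atoms not mentioned are false, and boxes not mentioned have no value.

\begin{prop}\label{refute}
Let $X$ be a set of rules and $\mathcal F$ a set of nonempty sequences of states. Suppose that every $s_1\dots s_m\in\mathcal F$ satisfies the following.
\begin{enumerate}
\item[(F1)] There is $s'_1\dots s'_m\in\mathcal F$ such that each $s'_i$ extends $s_i$, and $\phi$ is true in $s'_{i+1}$ whenever $i<m$ and $\Box\phi$ is true in $s_i$.
\item[(F2)] If $\Box\phi$ is false in $s_m$, then $s_1\dots s_m s\in\mathcal F$ for some $s$ in which $\phi$ is false.
\item[(F3)] If $s_1\dots s_m$ refutes the conclusion of an inference by EWL, EWR, or a rule in $X$, then some premise is refuted by a member of $\mathcal F$ or is unprovable in $\mathrm{RK}+X$.
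\end{enumerate}
Then no hypersequent refuted by a member of $\mathcal F$ is provable in $\mathrm{RK}+X$.
\end{prop}

\begin{proof}
Suppose a member of $\mathcal F$ refutes the conclusion of an inference in a proof. Then a member of $\mathcal F$ refutes one of its premises. For WL, WR, and the propositional rules, the same sequence does. For $\Box$L use (F1), for $\Box$R use (F2), and for the other rules use (F3). We can therefore follow a branch of refuted hypersequents from the end of the proof up to an axiom. But no formula is both true and false in a state.
\end{proof}

In the other direction, we extract models from unprovable hypersequents using a variant of the full reductions of Burns and Zach. Let $\Phi$ always be the set of subformulas of the hypersequent whose provability is in question. We consider only hypersequents made up of formulas in $\Phi$.

\begin{definition}[Maximal hypersequent]
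An \emph{extension} of a hypersequent results from adding formulas of $\Phi$ to its components. A hypersequent is \emph{maximal} if it is unprovable and all its proper extensions are provable.
\end{definition}

Since $\Phi$ is finite, every unprovable hypersequent has a maximal extension.

\begin{prop}\label{max}
Let $H$ be maximal in $\mathrm{RK}+X$, and let $\Gamma\Seq\Delta$ be a component of $H$.
\begin{enumerate}
\item\label{m-prop} $\Gamma$ and $\Delta$ are disjoint. If $\lnot\phi$ is in one of them, $\phi$ is in the other. If a conjunction is in $\Gamma$, so are both conjuncts. If it is in $\Delta$, so is one conjunct.
\item\label{m-box} If $\Box\phi\in\Gamma$, then $\phi$ is on the left of the next component, if there is one. It is on the left of the preceding component if $\mathrm{Sym}\in X$, and of every other component if $\mathrm{EE}\in X$.
\item\label{m-refl} Suppose that $\mathrm{EC}\in X$, and either $\mathrm{EE}\in X$, or $\mathrm{Sym}\in X$ and the component is the last one. Then $\Box\phi\in\Gamma$ implies $\phi\in\Gamma$.
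\item\label{m-succ} If $H\hs S$ is unprovable, then $H\hs S'$ is maximal for some extension $S'$ of $S$. This applies to $S=({\Seq\phi})$ if $\Box\phi$ is on the right of the last component, or of any component when $\mathrm{EE}\in X$. It applies to the empty sequent if $\mathrm{Drop}\in X$.
\end{enumerate}
\end{prop}

\begin{proof}
If $\Gamma$ and $\Delta$ met, $H$ would follow from an axiom by weakenings. For the other claims in (\ref{m-prop}) and (\ref{m-box}), suppose the required formula is missing. Adding it makes $H$ provable, and for a conjunction in $\Delta$ this is so for either conjunct. Then $H$ itself follows by the corresponding logical rule, with Sym or EE before and after if necessary.

For (\ref{m-refl}), we may assume the component is last. From $G\hs\phi,\Gamma\Seq\Delta$, weakenings give $G\hs\phi,\Gamma\Seq\Delta\hs\Gamma\Seq\Delta$. As $\Box\phi\in\Gamma$, reversing, applying $\Box$L, and reversing again gives $G\hs\Gamma\Seq\Delta\hs\Gamma\Seq\Delta$. Now EC gives $H$.

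For (\ref{m-succ}), let $H'\hs S'$ be a maximal extension of $H\hs S$. By EWR and internal weakening, $H'$ is unprovable, so $H'=H$. In the cases listed, a proof of $H\hs S$ would give a proof of $H$ by $\Box$R (and EE), or by Drop.
\end{proof}

By (\ref{m-prop}), a component $\Gamma\Seq\Delta$ of a maximal hypersequent is refuted by its \emph{associated state}, which makes the atoms and boxes in $\Gamma$ true and the boxes in $\Delta$ false.

\section{Cut-free provability in R4, RS4, and modular S5}\label{sec:ew}

Call $\mathrm{RK}+X$ an \emph{EW-calculus} if $\mathrm{EW}\in X\subseteq\{\mathrm{EW},\mathrm{EC},\mathrm{Drop},\mathrm{Sym}\}$. In a proof search in such a calculus, a box in the first component can be applied to a later component, but only after the components in between have been deleted. The search can thus run through arbitrarily many worlds while forgetting most of them. We first make this precise for R4, and then prove matching upper and lower bounds for all eight EW-calculi.

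Recall that $\phi$ is a \emph{global consequence} of $\pi$ in K if $\phi$ is true everywhere in every Kripke model in which $\pi$ is true everywhere.

\begin{prop}\label{global}
If $\phi$ is a global consequence of $\pi$ in K, then R4 proves $\Box\pi\Seq\Box\phi$. The converse holds if $\pi$ and $\phi$ have depth at most $1$.
\end{prop}

\begin{proof}
Suppose the sequent is unprovable, and let $S_0$ be a maximal extension of it. Let $W$ be the set of sequents $S$ such that $S_0\hs S$ is maximal. By Proposition~\ref{max}, every member of $W$ has $\pi$ on the left, and some member has $\phi$ on the right. Put $SRS'$ if the bodies of all boxes on the left of $S$ are on the left of $S'$. Let an atom be true at $S$ iff it is on the left of $S$.

Suppose $\Box\psi$ is on the right of $S\in W$. Then $S_0\hs S\hs S'$ is maximal for some $S'$ with $\psi$ on the right. By EW and internal weakening, $S_0\hs S'$ is unprovable, so $S'$ has an extension $S''\in W$. By Proposition~\ref{max}(\ref{m-box}), $SRS''$. Induction on formulas, using Proposition~\ref{max}(\ref{m-prop}), now shows that at each $S\in W$ the formulas on the left of $S$ are true and those on the right are false. So $\pi$ is true everywhere and $\phi$ is not.

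Conversely, let $\pi$ be true everywhere in a model, and let $\phi$ be false at $w_0$. For a world $w$, let $w^-$ be the state which gives the atoms their values at $w$. Let $w^+$ also give the boxes of depth $1$ their values at $w$. Let $r$ make $\Box\pi$ true and $\Box\phi$ false. Take for $\mathcal F$ the nonempty subsequences of all sequences $r\,w^+$, and of all $r\,w^+v^-$ with $wRv$.

Since $\pi$ has depth at most $1$, it is true in every $w^+$. So (F1) holds: replace $r\,v^-$ by $r\,v^+$, and leave the other sequences as they are. For (F2), append $w_0^+$ to $r$, and a suitable $v^-$ to a sequence ending in $w^+$. Closure under subsequences gives (F3). By Proposition~\ref{refute}, $\Box\pi\Seq\Box\phi$ is unprovable.
\end{proof}

\begin{example}
Let $\pi$ be $(p\to(\Box q\land\Diamond p'))\land(p'\to\Diamond\lnot q)$. The sequent $\Box\pi\Seq\Box\lnot p$ has no transitive counter-example. But $\pi$ is true everywhere on the intransitive path of three worlds whose sets of true atoms are $\{p\}$, $\{p',q\}$, and $\emptyset$. So the sequent is unprovable in R4, which recovers Tanter's incompleteness result for this calculus.
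\end{example}

Read upwards, EC and Drop lengthen a hypersequent without limit. To bound proof search we replace them by
\[
\frac{G\hs\phi,\Gamma\Seq\Delta\hs H}{G\hs\Box\phi,\Gamma\Seq\Delta\hs H}\ \mathrm{t}
\qquad\text{and}\qquad
\frac{G\hs\Gamma\Seq\Delta\hs{\phi\Seq}}{G\hs\Box\phi,\Gamma\Seq\Delta}\ \mathrm{d}.
\]
Let $X'$ be $X$ with EC replaced by t and Drop by d. The merging argument in the next proof is that of Tanter (2021, Lemma~4.7).

\begin{prop}\label{replace}
Let $\mathrm{RK}+X$ be an EW-calculus.
\begin{enumerate}
\item\label{r-same} It proves the same hypersequents as $\mathrm{RK}+X'$.
\item\label{r-max} Each of its proofs can be turned into a proof of the same hypersequent in $\mathrm{RK}+\{\mathrm{EW},\mathrm{Sym},\mathrm t\}$ with no more leaves.
\end{enumerate}
\end{prop}

\begin{proof}
To derive t, insert a copy of $\Gamma\Seq\Delta$ before $\phi,\Gamma\Seq\Delta$ by EW and internal weakening, and apply $\Box$L, WL, and EC. To derive d, apply $\Box$L and Drop.

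To \emph{merge} two adjacent components is to replace them by their union. Suppose $\mathrm t\in X'$. We show by induction on proofs that merging preserves provability in $\mathrm{RK}+X'$ and adds no leaves. If the last inference is an external weakening which introduces one of the two components, its premise is the merged hypersequent. If it is a $\Box$L inference between the two components, merge them in the premise and apply t. In all other cases the two components come from adjacent components of each premise; merge these and apply the same rule. Both EC and Drop are instances of merging. This proves (\ref{r-max}), and shows that EC is admissible when $\mathrm t\in X'$.

Suppose $\mathrm d\in X'$. We show by induction on proofs that an empty first or last component can be deleted from a provable hypersequent. (By soundness it is not the only component.) If the last inference introduces it, take the premise. If the last inference is $\Box$L, and the empty component comes from the last component $\phi\Seq$ of the premise, apply d to the premise. Otherwise the component takes no part in the inference, and is an empty first or last component of each premise. Delete it there and apply the same rule. So Drop is admissible, which completes (\ref{r-same}).
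\end{proof}

\begin{prop}\label{upper}
In an EW-calculus, provability of a hypersequent of size $n$ is decidable in time $2^{O(n^2)}$. If it is provable, it has a proof with at most $2^{2^{O(n^2)}}$ leaves.
\end{prop}

\begin{proof}
We work in $\mathrm{RK}+X'$. Suppose the given hypersequent has $m$ components, and let $d$ be the greatest depth of its formulas. Consider the list
\[
0,\ 1,\ \dots,\ d-1,\ \underbrace{d,\ \dots,\ d}_{m},\ d-1,\ \dots,\ 1,\ 0.
\]
Say that a hypersequent \emph{fits} if its components can be placed, in order, at consecutive entries of the list, so that no formula has depth greater than the entry of its component. The given hypersequent fits.

If the conclusion of an inference fits, so do its premises. This is immediate for rules which act within one component. For Sym it holds because the list is symmetric, and for $\Box$L because neighbouring entries differ by at most $1$. For $\Box$R and d, the last component of the conclusion contains a box. Its entry is therefore positive, and there is a next entry, at most $1$ smaller, for the new component. Finally, consider an external weakening. If the empty component is placed at or before an entry $d$, close the gap by moving the components on its left one place to the right. Otherwise move those on its right one place to the left. No component's entry decreases.

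So every hypersequent in a proof consists of at most $m+2d$ sequents over $\Phi$. There are $N=2^{O(n^2)}$ such hypersequents, and we can close the axioms under the rules within this set in time polynomial in $N$. A proof without repetitions along a branch has at most $2^N$ leaves, and the derivations of t and d add no leaves.
\end{proof}

For the lower bound we give one reduction for all eight calculi. Proposition~\ref{global} is not enough for this. With Sym, a proof search can add components on both sides of the original sequent, and then make the two sides adjacent by deleting it. We will keep the two sides from interfering by giving them different parities.

\begin{definition}[Game]
A \emph{game} is a pair $\delta_0,\delta_1$ of formulas of depth $0$ in the atoms $q_1,\dots,q_n,p_1,\dots,p_n$, each containing $p_1$. For $x,y\in\{0,1\}^n$, we write $\delta_j(x,y)$ if $\delta_j$ is true when the $q_i$ take the values $x$ and the $p_i$ the values $y$. A set $Z\subseteq\{0,1\}^n$ is \emph{safe} if for all $x\in Z$ and $j\in\{0,1\}$ there is $y\in Z$ with $\delta_j(x,y)$. The game is \emph{won} if no safe set contains $\mathbf 0=(0,\dots,0)$.
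\end{definition}

\begin{prop}\label{games}
It is EXPTIME-hard to decide whether a game is won.
\end{prop}

\begin{proof}
By Chandra, Kozen, and Stockmeyer (1981), each language in EXPTIME is accepted by an alternating machine in polynomial space. We may assume that all computation paths halt, and that each non-halting configuration $x$ has two successors $x^0$ and $x^1$. Given an input, code configurations cell by cell as bit strings, complementing bits so that the initial configuration has code $\mathbf 0$. Let $\delta_j(x,y)$ say that $x$ is existential and $y=x^j$, or $x$ is universal and $y\in\{x^0,x^1\}$, or $x$ is a rejecting halting configuration and $y=x$. These formulas have polynomial size, since each bit of $x^j$ depends on boundedly many bits of $x$.

The reachable configurations from which the machine does not accept form a safe set. By induction on computation trees, those from which it does accept belong to no safe set. So the game is won iff the input is accepted.
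\end{proof}

\begin{definition}\label{theta}
Given a game, take new atoms $t_0,\dots,t_5$, with indices read modulo $6$, and put
\begin{align*}
\kappa_k&=\bigwedge_{i}\bigl((p_i\land\Box(t_{k+2}\to q_i))\lor(\lnot p_i\land\Box(t_{k+2}\to\lnot q_i))\bigr),\\
\mu_k&=\Diamond(t_{k+2}\land\delta_0)\land\Diamond(t_{k+2}\land\delta_1),\\
\pi&=\bigwedge_{k}\bigl(t_k\to(\kappa_k\land\mu_k\land\Box\lnot t_{k+4})\bigr),\\
\alpha&=(t_0\lor t_1)\land\bigwedge_i\lnot p_i.
\end{align*}
The \emph{sequent of the game} is $\Box\pi\Seq\Box\lnot\alpha$.
\end{definition}

\begin{prop}\label{reduction}
Let $\Theta$ be the sequent of a game.
\begin{enumerate}
\item\label{g-won} If the game is won, $\Theta$ is provable in R4.
\item\label{g-lost} If the game is not won, $\Theta$ is provable in no EW-calculus.
\item\label{g-cut} In either case, $\Theta$ has a proof in R4 with one cut, on $\Box\pi$. The number of inferences in this proof is bounded independently of the game.
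\end{enumerate}
\end{prop}

\begin{proof}
(\ref{g-won}) Suppose $\pi$ is true everywhere in a model. Let $Z$ be the set of values taken by $(p_1,\dots,p_n)$ at worlds where some $t_k$ is true. By $\kappa_k$ and $\mu_k$, the set $Z$ is safe. So $\mathbf 0\notin Z$, and $\lnot\alpha$ is true everywhere. Apply Proposition~\ref{global}.

(\ref{g-lost}) By Proposition~\ref{replace}(\ref{r-max}), it suffices to consider $X=\{\mathrm{EW},\mathrm{Sym},\mathrm t\}$. Let $Z$ be a safe set containing $\mathbf 0$. We use three kinds of states.
\begin{itemize}
\item The \emph{root} $r$ makes $\Box\pi$ true and $\Box\lnot\alpha$ false.
\item For $k<6$, $x\in\{0,1\}^n$, and $y\in Z$, the \emph{passive} state $[k,x,y]$ makes $t_k$ true, and gives the $q_i$ the values $x$ and the $p_i$ the values $y$.
\item The \emph{active} state $[k,x,y]^+$ extends $[k,x,y]$. It makes $\Box\lnot t_{k+4}$ true. For each $i$, it makes $\Box(t_{k+2}\to q_i)$ true if $y_i=1$, and $\Box(t_{k+2}\to\lnot q_i)$ true if $y_i=0$. It makes both boxes $\Box\lnot(t_{k+2}\land\delta_j)$ false. These contain $p_1$, so they differ from the true boxes.
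\end{itemize}
The \emph{parity} of $[k,x,y]$ and $[k,x,y]^+$ is that of $k$. The \emph{children} of $[k,x,y]^+$ are the passive states $[k+2,y,z]$ with $z\in Z$. The definitions give two facts.
\begin{enumerate}
\item[(a)] $\pi$ is true in the root and in every active state.
\item[(b)] If $\Box\psi$ is true in an active state $s$, then $\psi$ is true in $s$, in its children, in the root, and in all states of the other parity.
\end{enumerate}

An \emph{arm} is the empty sequence, a single passive or active state, or an active state followed by one of its children. Every subsequence of an arm is an arm. Write $\overline A$ for the reverse of $A$. Let $\mathcal F$ consist of the nonempty subsequences of
\begin{itemize}
\item the sequences $\overline A\,r\,B$, where $A$ and $B$ are arms which have different parities if both are nonempty, and
\item the sequences $c\,s\,c'$, where $s$ is active and $c,c'$ are children of $s$.
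\end{itemize}
This set is closed under nonempty subsequences and reversal, so (F3) holds for the external weakenings and for Sym.

Take a member of $\mathcal F$, and replace each passive neighbour of the root by the corresponding active state. Such a neighbour is alone in its arm, so the result is in $\mathcal F$. By (a) and (b), the body of any box true in one of its states is true in that state and in its neighbours. This gives (F1), and (F3) for t.

For (F2), suppose first that the sequence is $\overline A\,r$. Append $[k,\mathbf 0,\mathbf 0]$, choosing $k\in\{0,1\}$ of a parity not used in $A$. This state makes $\alpha$ true. Suppose next that the sequence ends in $s=[k,x,y]^+$, and let $j\in\{0,1\}$. As $Z$ is safe, $s$ has a child $c'$ in which $t_{k+2}\land\delta_j$ is true. Either $s$ by itself forms the arm $B$, or the sequence is $c\,s$ for a child $c$ of $s$. In both cases appending $c'$ gives a member of $\mathcal F$. Passive states have no false boxes, so there are no other cases. Since $r$ refutes $\Theta$, Proposition~\ref{refute} applies.

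(\ref{g-cut}) From $\pi\Seq\pi$ we get ${\Box\pi\Seq}\hs{\Seq\Box\pi}$ by EWL, $\Box$L, EW, and $\Box$R. A cut with
\[
{\Box\pi\Seq}\hs{\Box\pi,\alpha\Seq},
\]
followed by $\lnot$R and $\Box$R, gives $\Theta$. We prove the displayed hypersequent from the bottom up. Use $\Box$L to put $\pi$ in the second component, and use $\alpha$ to split into the cases $t_k$ for $k=0,1$. Propositional steps put $\mu_k$ and $\Box\lnot t_{k+4}$ on the left of that component. From $\mu_k$ and $\Box$R we obtain a third component with $t_{k+2}$ on the left. It receives $\pi$ from the second component, so in the same way we obtain a fourth, with $t_{k+4}$ on the left. Delete the third component by internal weakening and EW. Now $\Box$L puts $\lnot t_{k+4}$ beside $t_{k+4}$, and the result follows from an axiom. The formulas $\kappa_k$, $\delta_j$, and $\bigwedge_i\lnot p_i$ are never decomposed.
\end{proof}

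Propositions \ref{upper}, \ref{games}, and \ref{reduction} together give the following.

\begin{thm}\label{exptime}
In each EW-calculus, cut-free provability is EXPTIME-complete, both for sequents and for hypersequents. It remains EXPTIME-hard for sequents of depth $2$ which are given together with an R4-proof containing one cut.
\end{thm}

\begin{cor}
Cut is not eliminable in any EW-calculus. In particular, modular S5 is cut-free incomplete for S5, even for sequents.
\end{cor}

The same construction shows that the doubly exponential bound of Proposition~\ref{upper} is of the right kind, and that a single cut can account for it.

\begin{thm}\label{speedup}
There are sequents $\Theta_n$ of size polynomial in $n$ which have R4-proofs with one cut and a bounded number of inferences. They also have cut-free R4-proofs, but every cut-free proof of $\Theta_n$ in an EW-calculus has at least $2^{2^n}$ leaves.
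\end{thm}

\begin{proof}
Read $\{0,1\}^n$ as $\{0,\dots,2^n-1\}$, and let $\delta_0=\delta_1=\delta$ say that $y=x+1$. This game is won. Define $\Theta_n$ as in Definition~\ref{theta}, but with $\mu_k=\beta_k\lor\beta_k$, where $\beta_k=\Diamond(t_{k+2}\land\delta)$. The proofs of Proposition~\ref{reduction}(\ref{g-won}) and (\ref{g-cut}) still apply.

By Proposition~\ref{replace}(\ref{r-max}), it remains to consider a proof of $\Theta_n$ in $\mathrm{RK}+\{\mathrm{EW},\mathrm{Sym},\mathrm t\}$ with the least number of leaves. Define $\mathcal F$ as above, with $Z=\{0,1\}^n$, and call $y$ the \emph{number} of $[k,x,y]$ and $[k,x,y]^+$. Conditions (F1)--(F3) hold, except that (F2) fails at active states with number $2^n-1$. So if we follow a branch upwards as in Proposition~\ref{refute}, we reach a $\Box$R inference at such a state. Along the way, the state assigned to a component never changes its number. A state with number $y+1$ is introduced only by $\Box$R at a state with number $y$. Hence, for every $y<2^n$, the branch contains a $\Box$R inference with a principal formula $\Box\lnot(t_{k+2}\land\delta)$ in a component with number $y$.

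Follow this formula downwards. It is not a member of the end-sequent, so it must be the side formula of some inference. By the subformula property this is $\lnot$L with principal formula $\beta_k$. For the same reason there follow, in the same component, a $\lnot$R inference with principal formula $\lnot\beta_k$ and a $\land$R inference with principal formula $\lnot\beta_k\land\lnot\beta_k$. The two premises of the latter are identical. By minimality, their subproofs have equally many leaves. So the number of leaves doubles at least $2^n$ times along the branch.
\end{proof}

\section{Cut-free provability in the remaining calculi}\label{sec:rest}

Without EW and EE, no cut is needed to prove a sequent. For the calculi with Sym, Tanter (2021) lists this as open. Our use of maximality plays the role of the restart rules in the calculus for KB of Gor\'e and Lellmann (2019).

\begin{thm}\label{pspace}
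Let $X\subseteq\{\mathrm{EC},\mathrm{Drop},\mathrm{Sym}\}$. A sequent is provable in $\mathrm{RK}+X$ iff it has no counter-example in a model which is reflexive if $\mathrm{EC}\in X$, serial if $\mathrm{Drop}\in X$, and symmetric if $\mathrm{Sym}\in X$. Provability of sequents in $\mathrm{RK}+X$ is PSPACE-complete.
\end{thm}

\begin{proof}
Soundness, and completeness when $\mathrm{Sym}\notin X$, follow from the results of Burns and Zach recalled in Section~\ref{sec:calculi}. Suppose $\mathrm{Sym}\in X$, and let $S_0$ be a maximal extension of an unprovable sequent. Take as worlds the hypersequents $S_0\hs\dots\hs S_j$ all of whose nonempty initial segments are maximal. Relate worlds $H$ and $H\hs S$ in both directions, and relate each world to itself if $\mathrm{EC}\in X$. An atom is true at a world iff it is on the left of its last component.

By Proposition~\ref{max}(\ref{m-succ}), the model is serial if $\mathrm{Drop}\in X$. By induction on formulas, those on the left of the last component of a world are true there, and those on the right are false. The propositional cases use Proposition~\ref{max}(\ref{m-prop}). Boxes on the left use (\ref{m-box}) and (\ref{m-refl}), and boxes on the right use (\ref{m-succ}). So the world $S_0$ is a counter-example.

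The logics obtained are K, D, T, KB, KDB, and KTB. Each is PSPACE-complete (Ladner, 1977; Chen and Lin, 1994; Massacci, 2000).
\end{proof}

With EE, two components can be made adjacent without deleting anything. Unprovability then has short certificates.

\begin{thm}\label{conp}
Let $X$ be a set of the five additional rules which contains EE. Provability in $\mathrm{RK}+X$ is coNP-complete, both for sequents and for hypersequents.
\end{thm}

\begin{proof}
If $\phi$ has depth $0$, then $\Seq\phi$ is provable iff $\phi$ is a tautology. This gives hardness. For membership, define a \emph{certificate} for $H=S_1\hs\dots\hs S_m$ to be a list of states $s_1,\dots,s_\ell$, with $m\le\ell\le m+|\Phi|+1$, which give values to no boxes outside $\Phi$ and satisfy the following.
\begin{enumerate}
\item[(a)] $s_1\dots s_m$ refutes $H$.
\item[(b)] If $\Box\phi$ is true in $s_i$, then $\phi$ is true in $s_j$ for all $j\ne i$. It is also true in $s_i$ if $i>m$ or $\mathrm{EC}\in X$.
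\item[(c)] If $\Box\phi$ is false in some $s_i$, then $\phi$ is false in $s_j$ for some $j>m$.
\item[(d)] If $\mathrm{Drop}\in X$, then $\ell>m$.
\end{enumerate}
Only the values on $\Phi$ matter, so certificates can be guessed and checked in polynomial time. We show that $H$ has one iff it is unprovable.

Given a certificate, let $\mathcal F$ consist of the nonempty sequences $s_{i_1}\dots s_{i_k}$ in which, unless $\mathrm{EC}\in X$, no index $\le m$ is repeated. Then (F1) follows from (b), and (F2) from (c). The set is closed under permutations and nonempty subsequences, under repeating an entry if $\mathrm{EC}\in X$, and under appending $s_\ell$ if $\mathrm{Drop}\in X$. This gives (F3), so $H$ is unprovable.

Conversely, let $H_0$ be a maximal extension of $H$. Using Proposition~\ref{max}(\ref{m-succ}), form maximal hypersequents $H_0,H_1,\dots$, each obtained from the last by appending one component. Each $\Box\phi$ which appears on the right of a component at some stage sets the \emph{task} of appending a component with $\phi$ on the right. If $\mathrm{Drop}\in X$, there is the further task of appending some component. There are at most $|\Phi|+1$ tasks, and we arrange that each is carried out infinitely often. (If there are none, we stop at $H_0$.)

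There are finitely many sequents over $\Phi$, so for each task we can choose a sequent which is appended for it infinitely often. List the states associated with the components of $H_0$, followed by those associated with the chosen sequents. Then (a), (c), and (d) hold by construction. For large $j$, each chosen sequent occurs at least twice among the appended components of $H_j$. So (b) follows from Proposition~\ref{max}(\ref{m-box}) and (\ref{m-refl}).
\end{proof}

Theorems \ref{exptime}, \ref{pspace}, and \ref{conp} establish Table~\ref{results}.

\section{Failure of the bounds for other structural rules}\label{sec:fail}

Do\v{s}en's principle does not restrict us to five structural rules. We now ask which bounds follow from the form of the rules alone.

\begin{definition}[External structural rule]\label{structural}
An \emph{external structural rule} is a schema with finitely many premises. Its premises and conclusion are sequences of sequent variables, context variables, reversed context variables, and empty sequents. No variable occurs twice in the conclusion, and every variable in a premise occurs in the conclusion. Context variables stand for possibly empty sequences of sequents.
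\end{definition}

The five additional rules of Table~\ref{rules} have this form. Every such rule has the subformula property, and is sound in models with a universal accessibility relation. In particular, a hypersequent whose components are all empty is never provable.

The \emph{hyper-Ackermannian} class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(g(n))$ for some multiply recursive $g$, where $F_{\omega^\omega}$ is the function at level $\omega^\omega$ of the fast-growing hierarchy (Schmitz, 2016). Problems complete for this class are not multiply recursive, and so not primitive recursive.

A sequence of words $w_0,w_1,\dots$ is \emph{bad} if no $w_i$ is a subsequence of a later $w_j$. By Higman's lemma, bad sequences over a finite alphabet are finite. We use the following quantitative form. Fix a constant $c$. The length of a bad sequence over $p$ letters with $|w_j|\le c^{j+1}$ for all $j$ is at most $F_{\omega^\omega}(g(p))$, for a multiply recursive $g$ (Schmitz and Schnoebelen, 2011, Section~5; Schmitz, 2016).

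\begin{prop}\label{higman}
If $X$ is a finite set of external structural rules containing EW, then provability of hypersequents in $\mathrm{RK}+X$ is decidable and belongs to $\mathbf F_{\omega^\omega}$.
\end{prop}

\begin{proof}
Regard hypersequents as words over the alphabet of the $4^{|\Phi|}$ sequents over $\Phi$, ordered by the subsequence relation. Let $U_j$ be the set of those with a proof in which no branch has more than $j$ inferences other than WL, WR, EWL, EWR, and EW. Each $U_j$ is upward closed, since weakenings can insert any component at any position.

Let $k$ bound the number of premises of a rule. Let $b$ bound the number of components outside the context variables in the conclusion of a rule, and put $c=k+b$. We claim that minimal members of $U_j$ have at most $c^j$ components. For $j=0$, some component has the same formula on both sides, and that component alone is in $U_0$.

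Now let $H\in U_{j+1}\setminus U_j$. Then $H$ results by weakenings from the conclusion of an inference whose premises are in $U_j$. In each premise, mark a subsequence of length at most $c^j$ which belongs to $U_j$. From the value of each context variable, delete every component of which no copy is marked. No variable occurs twice in the conclusion, so at most $kc^j+b\le c^{j+1}$ of its components remain. At least one remains, since a logical rule has a principal component and each marked subsequence contains a nonempty sequent. We obtain an instance of the same rule, whose premises are still in $U_j$. The components of $H$ which descend from those of the new conclusion therefore form a member of $U_{j+1}$. This proves the claim.

Consequently, the minimal members of $U_{j+1}$ can be computed from those of $U_j$ by examining all inferences whose conclusions have at most $c^{j+1}$ components. This takes time elementary in $j$ and $|\Phi|$. Continue until $U_{j+1}=U_j$. From then on the sequence is constant, so $U_j$ is the set of all provable hypersequents over $\Phi$, and we can test the input for membership.

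At each earlier stage, choose a minimal member $w_j$ of $U_{j+1}$ which is not in $U_j$. If $i<j$, then $w_i\in U_j$, so $w_i$ is not a subsequence of $w_j$. Thus the $w_j$ form a bad sequence with $|w_j|\le c^{j+1}$, and the bound quoted above applies to the number of stages.
\end{proof}

We show that EW cannot be omitted from this proposition, and that the bound cannot be improved. One rule serves for both purposes:
\[
\frac{S_2\hs S_4\hs S_1\qquad\qquad S_4\hs G\hs S_5\hs S_6\hs S_3}
{S_1\hs S_2\hs G\hs S_3\hs S_4\hs S_5\hs S_6}\ \rho.
\]
Read upwards, $\rho$ will carry out one step of a machine with a queue. The last instruction executed is $S_1$, the queue is $S_2\hs G$, and the program is $S_3$. The next instruction $S_4$ removes $S_2$ and appends $S_5$ and $S_6$. The left premise checks that this step is permitted. Adding EW will allow the queue to lose letters.

A \emph{channel system} has finitely many locations, one queue over a finite alphabet, and finitely many instructions $(q,{!a},q')$ and $(q,{?a},q')$. These move from location $q$ to $q'$ while appending $a$ to the queue or removing $a$ from its front. In a \emph{reliable} run nothing else happens. In a \emph{lossy} run, letters may also vanish from the queue at any time. Consider the problem whether a location $q_f$ can be reached from a location $q_0$ and the empty queue. It is undecidable for reliable runs, since a queue can simulate a Turing tape (see Brand and Zafiropulo, 1983). It is $\mathbf F_{\omega^\omega}$-complete for lossy runs (Chambart and Schnoebelen, 2008; Schmitz, 2016). We first adjust the instructions to the shape of $\rho$.

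\begin{definition}[Uniform machine]
A \emph{uniform machine} has instructions $(q,a,bc,q')$, which lead from location $q$ and queue $aw$ to location $q'$ and queue $wbc$. Such an instruction has \emph{source} $q$ and \emph{target} $q'$, \emph{reads} $a$, and \emph{writes} $bc$. The machine starts at $q_0$ with the one-letter queue $\#$. There is a letter $f\neq\#$ which no instruction reads, and a run is \emph{successful} if it writes $f$.
\end{definition}

\begin{prop}\label{uniform}
The existence of a successful run of a uniform machine is undecidable for reliable runs and $\mathbf F_{\omega^\omega}$-hard for lossy runs.
\end{prop}

\begin{proof}
Given a channel system, add letters $\#$, $\circ$, and $f$, and make each instruction $\theta=(q,{!a},q')$ a new location. Take the instructions
\begin{itemize}
\item $(l,\circ,{\circ}{\circ},l)$ for every old or new location $l$;
\item $(q,a,{\circ}{\circ},q')$ for every $(q,{?a},q')$;
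\item $(l,b,b{\circ},\theta)$ and $(l,\#,a\#,q')$, for every $\theta=(q,{!a},q')$, every $l\in\{q,\theta\}$, and every old letter $b$;
\item $(q_f,a,{\circ}f,q_f)$ for every letter $a\ne f$.
\end{itemize}
Disregard the letters $\circ$, which can always be skipped. Location $q$ with queue $w\#$ represents $q$ with queue $w$. Location $\theta=(q,{!a},q')$ with queue $v\#u$ represents $q$ with queue $uv$. Every step of the channel system can be simulated, a write by rotating the queue once. Conversely, until $f$ is written or $\#$ is lost, every step either preserves the represented configuration or changes it by a step of the channel system. Losses in the one machine require only losses in the other. If $\#$ is lost, reading instructions are still simulated correctly, and no new location can be left once it is entered. So, for either kind of run, $f$ can be written iff the channel system can reach $q_f$.
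\end{proof}

Fix a uniform machine. Add a dummy instruction $\sigma_0$ with target $q_0$, which is never executed. Below, $\tau$ ranges over the proper instructions, and $\sigma$ may also be $\sigma_0$. Call $(\sigma,a,\tau)$ \emph{legal} if $\tau$ reads $a$ and the source of $\tau$ is the target of $\sigma$.

\begin{definition}
We use the instructions as atoms, together with one further atom $e$. Put
\begin{align*}
\lambda_a&=\bigwedge\{\Box(\tau\to\Box\lnot\sigma):(\sigma,a,\tau)\text{ is legal}\}&&\text{for }a\ne f,\\
\lambda_f&=\Box\lnot e,\\
\nu_\tau&=\tau\land\Diamond(\lambda_b\land\Diamond\lambda_c)&&\text{if $\tau$ writes $bc$}.
\end{align*}
An empty conjunction is $e\to e$. Let $P$ be the sequent with $e$ and all $\Diamond\nu_\tau$ on the left and nothing on the right, and put
\[
H(\sigma,a_1\dots a_m)\ =\ {\sigma\Seq}\hs{\lambda_{a_1}\Seq}\hs\dots\hs{\lambda_{a_m}\Seq}\hs P.
\]
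\end{definition}

\begin{prop}\label{simulate}
The hypersequent $H(\sigma_0,\#)$ is provable in $\mathrm{RK}+\{\rho\}$ iff the machine has a successful reliable run. It is provable in $\mathrm{RK}+\{\mathrm{EW},\rho\}$ iff the machine has a successful lossy run.
\end{prop}

\begin{proof}
Suppose $(\sigma,a,\tau)$ is legal and $\tau$ writes $bc$. Then ${\lambda_a\Seq}\hs{\tau\Seq}\hs{\sigma\Seq}$ is provable in RK. From this and $H(\tau,wbc)$, the rule $\rho$ gives
\[
H(\sigma,aw)\hs{\tau\Seq}\hs{\lambda_b\Seq}\hs{\lambda_c\Seq}.
\]
Three applications of $\Box$R, with propositional steps, give $H(\sigma,aw)$, since $\Diamond\nu_\tau$ is already in $P$. If $w'$ results from $w$ by losses, then $H(\sigma,w)$ follows from $H(\sigma,w')$ by EW and WL. Finally, $H(\tau,wf)$ is provable, because $\Box\lnot e$ stands immediately before $P$. So a successful run, read backwards, gives a proof.

For the converse, suppose there is no successful run of the kind in question. Call $(\sigma,w)$ \emph{reachable} if some run ends with queue $w$ and the last instruction it executes is $\sigma$ (or $\sigma_0$, if there is none). Such a $w$ never contains $f$. We use the following states.
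\begin{itemize}
\item An \emph{$a$-state}, or \emph{letter state}, makes the boxes which are conjuncts of $\lambda_a$ true. For at most one letter $c$, it also makes $\Box\lnot\lambda_c$ false.
\item The state $[\sigma]$ makes the atom $\sigma$ true. If $\sigma$ is proper and writes $bc$, it makes $\Box\lnot(\lambda_b\land\Diamond\lambda_c)$ false.
\item The state $[\tau]^+$ extends $[\tau]$ by making all $\Box\lnot\sigma$ true.
\item The state $[P]$ makes $e$ true and all $\Box\lnot\nu_\tau$ false.
\end{itemize}
Each false box has a \emph{witness}, a state in which its body is false. The witness for $\Box\lnot\nu_\tau$ is $[\tau]$. The witness for $\Box\lnot(\lambda_b\land\Diamond\lambda_c)$ is the $b$-state with $\Box\lnot\lambda_c$ false. The witness for $\Box\lnot\lambda_c$ is the $c$-state with no false box.

Consider the sequences
\[
[\sigma]\ s_1\dots s_m\ [P]\ [\tau]\ s\ s',
\]
where $(\sigma,a_1\dots a_m)$ is reachable, $s_i$ is an $a_i$-state, $\tau$ is arbitrary, $s$ is the witness for the false box of $[\tau]$, and $s'$ is the witness for that of $s$. Let $\mathcal F_1$ consist of the sequences which contain $[P]$ and result from one of these by deleting entries. In the reliable case we allow deletions only at the two ends. Let $\mathcal F_0$ consist of the nonempty sequences made up of letter states and at most one state $[\tau]^+$, possibly preceded by one state $[\sigma]$. A member of $\mathcal F_1$ refutes $H(\sigma_0,\#)$. We verify (F1)--(F3) for $\mathcal F_0\cup\mathcal F_1$.

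For (F1), no state needs to be extended. Only letter states and the states $[\tau]^+$ have true boxes. The right neighbour of a letter state is a letter state, $[P]$, or some $[\tau]^+$, and each of these makes all formulas $\tau'\to\Box\lnot\sigma'$ true. An $f$-state never precedes $[P]$, so its right neighbour makes $\lnot e$ true. The right neighbour of $[\tau]^+$ is a letter state, which makes every $\lnot\sigma$ true. For (F2), append the witness; the result lies in the same $\mathcal F_i$.

Next consider (F3) for the external weakenings. The set $\mathcal F_0$ is closed under deletions. The permitted deletions keep us in $\mathcal F_1$ unless $[P]$ is deleted. In that case, replace the state $[\tau]$ which followed it, if present, by $[\tau]^+$. The result is in $\mathcal F_0$.

It remains to check (F3) for $\rho$. The right premise omits the first component of the conclusion and permutes the rest. So if a member of $\mathcal F_0$ refutes the conclusion, a member of $\mathcal F_0$ refutes the right premise. Suppose instead that a member of $\mathcal F_1$ refutes the conclusion, and let $u_i$ be the state assigned to $S_i$. At most three entries follow $[P]$, so $[P]$ is one of $u_3,\dots,u_6$. Hence $u_2$ is an $a$-state for some $a\ne f$. Likewise, $u_1$ is $[\sigma]$ or one of the $s_i$, and $u_4$ is $[\tau]$, $[P]$, or one of the $s_i$.

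\emph{Case 1: $u_1=[\sigma]$, $u_4=[\tau]$, and $(\sigma,a,\tau)$ is legal.} Then $u_3=[P]$, $u_5=s$, and $u_6=s'$. The entries between $u_1$ and $u_3$ spell a word $aw$ such that $(\sigma,aw)$ is reachable: in the reliable case none of them has been deleted, and in the lossy case deletions are losses. If $\tau$ writes $bc$, then $(\tau,wbc)$ is reachable. So a member of $\mathcal F_1$ refutes the right premise.

\emph{Case 2: otherwise.} We show that the left premise is unprovable. Take a path of three worlds labelled $u_2$, $u_4$, $u_1$, in this order. Recursively attach to each world, for each false box of its label, a new successor labelled by the witness. Take the transitive closure of the resulting tree, and give the atoms the values specified by the labels.

We claim that a formula which has a value in a label has the same value at the world. By induction on formulas and the choice of witnesses, only the true boxes need checking, and these belong to letter states. An $f$-state can label only an attached world. Such a world does not see a world labelled $[P]$, so $\Box\lnot e$ holds there. A box $\Box(\tau'\to\Box\lnot\sigma')$ can fail only at a world which sees a world labelled $[\tau']$, which in turn sees one labelled $[\sigma']$. All worlds attached above an instruction carry letter states. So these three worlds would have to be the original three, in their original order. Then $(\sigma',a,\tau')$ would be legal, and we would be in Case~1. This proves the claim.

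The model thus contains a counter-example to the left premise. It is transitive, so RK and EW are sound in it. Its branches have at most five worlds: at most one attached world follows $u_2$, at most three follow $u_4$, and at most two follow $u_1$. The conclusion of $\rho$ has at least six components, so it never has a counter-example in this model, and $\rho$ is sound in it too. Hence the left premise is unprovable.

By Proposition~\ref{refute}, $H(\sigma_0,\#)$ is unprovable.
\end{proof}

The hypersequent $H(\sigma_0,\#)$ is computable from the machine in polynomial time. So Propositions \ref{higman}, \ref{uniform}, and \ref{simulate} yield our last result.

\begin{thm}
Cut-free provability of hypersequents is undecidable in $\mathrm{RK}+\{\rho\}$ and $\mathbf F_{\omega^\omega}$-complete in $\mathrm{RK}+\{\mathrm{EW},\rho\}$. Both statements hold already for hypersequents with three components.
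\end{thm}

\section{Conclusion}

We have determined the complexity of cut-free provability of sequents for every combination of Parisi's five structural rules. It depends only on whether EW and EE are present. The effect is clearest for S5. Replacing EE by Sym makes the calculus modular, but it also makes cut ineliminable and takes cut-free provability from coNP-complete to EXPTIME-complete. For external structural rules in the sense of Definition~\ref{structural}, Do\v{s}en's principle and the subformula property do not together ensure that cut-free provability is decidable. Adding EW to a finite set of such rules does ensure it, with a hyper-Ackermannian bound which is attained.

Two questions remain. For the four calculi with Sym but neither EW nor EE, our classification covers sequents only, and Tanter's counter-example shows that the completeness statement of Theorem~\ref{pspace} does not extend to hypersequents. We do not know the complexity of hypersequent provability in these calculi. We also do not know whether the lower bounds of Section~\ref{sec:fail} can be obtained with one-premise rules.

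\end{document}
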